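# Multi-Source Domain Adaptation for Regression without the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unsupervised domain adaptation from a weighted combination of sources. The hypothesis-discrepancy bound of Richard et al. requires a symmetric loss that satisfies the triangle inequality, which excludes the squared loss. We remove both requirements and determine, loss by loss, the best possible coefficients of the source risk and of the discrepancy. For the squared loss they are 1 and 1/2, while selecting a single hypothesis can only give 4 and 1. We then attain these coefficients from finite samples, for arbitrary bounded classes and noisy labels, with a fast-rate remainder. For large finite classes, a matching lower bound shows that this remainder has the right dependence on the sample sizes and on the source weights. The predictor is an ensemble, built by an adversarial algorithm that provably terminates.

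## 1 Introduction

A regression model is often trained on several labelled sources and then used on a target population for which only inputs are available. Discrepancy theory [3, 12] explains when this can work: hypotheses that agree on the sources should also agree on the target. Richard et al. [15] developed this idea for sources combined with weights $\alpha$. Their main theorem states that, with probability $1-\delta$,

$$\epsilon_t(h)\le \hat\epsilon_\alpha(h)+HDisc(h)+\eta+\Xi,\qquad \Xi=2\sum_k\alpha_k\mathcal R_m(\mathcal H_k)+\|\alpha\|_2M\sqrt{\frac{\ln(1/\delta)}{2m}}. \tag{1}$$

Here $\epsilon_t$ is the target risk, $\hat\epsilon_\alpha$ the weighted empirical source risk, $HDisc$ the hypothesis-discrepancy and $\eta$ the ideal joint error. The loss is bounded by $M$, and $\mathcal R_m(\mathcal H_k)$ is the Rademacher complexity of the loss class on $m$ points of source $k$.

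The proof of (1) needs the triangle inequality, so it does not cover the squared loss. The usual repair is a relaxed triangle inequality [6, 17], which increases the constants. Two other difficulties remain. The first term of (1) includes the disagreement between the sources, and any label noise. The term $\Xi$ is at best of order $m^{-1/2}$, and its Rademacher part does not decrease when similar sources are added.

This work has three contributions. First, we find the exact coefficients of a hypothesis-discrepancy oracle inequality for every continuous loss on a compact label space that vanishes exactly on the diagonal (Theorem 1). Second, for the squared loss we prove a fully empirical bound with these coefficients and a localized remainder, in which noise and disagreement leave the leading term (Theorem 2). Third, we prove that the leading term and the order of the remainder are both minimax optimal over large finite classes (Theorem 3).

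## 2 Unsupervised Multiple Source Domain Adaptation with Optimal Constants

**Setting.** The label space $\mathcal Y$ is a compact metric space with at least two points. The loss $L:\mathcal Y^2\to[0,M]$ is continuous, and $L(y,y')=0$ if and only if $y=y'$. Each of $K$ sources is a distribution on $\mathcal X\times\mathcal Y$ with input marginal $p_k$, and provides $m$ i.i.d. labelled points. The target has marginal $p_t$ and labelling function $f_t$, and provides $n$ i.i.d. unlabelled points. All samples are independent.

As in (1), the weight vector $\alpha$ is a fixed point of the simplex. We set $p_\alpha=\sum_k\alpha_kp_k$ and

$$\epsilon_\alpha(h)=\sum_k\alpha_k\mathbb E_kL(h(x),y),\qquad \epsilon_\alpha(h,h')=\mathbb E_{p_\alpha}L(h(x),h'(x)),$$

$$\epsilon_t(h,h')=\mathbb E_{p_t}L(h(x),h'(x)),\qquad \epsilon_t(h)=\epsilon_t(h,f_t).$$

Hats denote empirical versions. The hypothesis class $\mathcal H$ is arbitrary, subject to the usual convention that suprema of empirical processes reduce to countable ones. The loss of a randomized predictor is averaged over its randomization.

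**Objective.** We want a predictor $g$, built without target labels, that is close on the target to every hypothesis $h_0$ with small source risk and small discrepancy. A bound on $\epsilon_t(g,h_0)$ is a bound on the target risk when $f_t=h_0$. For general $f_t$ and $L=|y-y'|^p$, Minkowski's inequality gives

$$\epsilon_t(g)^{1/p}\le\epsilon_t(h_0)^{1/p}+\epsilon_t(g,h_0)^{1/p}. \tag{2}$$

### 2.1 Hypothesis-discrepancy for a general loss

We use the one-sided discrepancy of [21],

$$D(h)=\sup_{h'\in\mathcal H}\big[\epsilon_t(h,h')-\epsilon_\alpha(h,h')\big].$$

The quantity $HDisc(h)$ of [15] is the same supremum with absolute values, so $0\le D\le HDisc$.

**Definition 1.** A pair $(a,b)\in[0,\infty)^2$ is *attainable* for $L$ if, for every input space, class, sources, weights and target marginal, some randomized predictor $g$ satisfies

$$\epsilon_t(g,h_0)\le a\,\epsilon_\alpha(h_0)+b\,D(h_0)\qquad\text{for all }h_0\in\mathcal H. \tag{3}$$

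For a metric loss, the argument behind (1) gives $(2,1)$: take for $g$ a minimizer of $\epsilon_\alpha+D$. For $|y-y'|^p$, the relaxed triangle inequality gives $(2^p,1)$ in the same way. No choice of $g$ inside $\mathcal H$ improves on this. Two constant hypotheses with the source label at their midpoint force $a\ge2^p$. Two hypotheses that fit the sources perfectly and differ on the target force $b\ge1$.

**Definition 2.** Let $\mu$ range over the finitely supported distributions on $\mathcal Y$ that are not point masses. With $Y,Y'$ independent of law $\mu$, put $G(\mu)=\mathbb EL(Y,Y')$ and

$$A=\sup_{\mu,\,z\in\mathcal Y}\frac{G(\mu)}{\mathbb EL(Y,z)}\in(0,\infty],\qquad B=\sup_\mu\frac{\min_{z\in\mathcal Y}\mathbb EL(z,Y)}{G(\mu)}\in(0,1].$$

**Theorem 1.** The pair $(a,b)$ is attainable if and only if $a\ge AB$ and $b\ge B$. The same is true with $HDisc$ in place of $D$.

Moreover, if $A<\infty$, there is a predictor $\hat g$, computed from the source samples and the input marginals, such that with probability $1-\delta$,

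$$\epsilon_t(\hat g,h_0)\le AB\,\big(\hat\epsilon_\alpha(h_0)+\Xi\big)+B\,D(h_0)\qquad\text{for all }h_0\in\mathcal H. \tag{4}$$

*Proof.* See Appendix A. □

Any $h_0$ can be the target labelling function without changing what the learner observes. The necessity part therefore applies to every learner, even with unlimited data. For a convex loss on an interval, $g$ can be replaced by its mean, so no randomization is needed.

**Proposition 1.**

1. $A<\infty$ if and only if $L(y,y')\le C\,[L(y,z)+L(y',z)]$ for some $C$ and all $y,y',z$.
2. If $L$ is a metric, then $(AB,B)=(2,1)$.
3. If $L=|y-y'|^p$ on an interval and $p\ge1$, then $AB=2^{|p-2|}$ and $B=\max\{\frac12,2^{1-p}\}$.
4. If $L$ is symmetric, then $AB\ge1$. Equality holds if and only if $L(y,y')=\|\varphi(y)-\varphi(y')\|^2$ for a map $\varphi$ onto a convex subset of a Hilbert space.

*Proof.* See Appendix B. □

The coefficients obtained from [15] are thus optimal for metric losses. For every $p>1$, both coefficients given by the relaxed triangle inequality can be lowered. Among symmetric losses, only squared Hilbert distances carry the source risk to the target with factor one.

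### 2.2 Multi-source bound for the squared loss

From now on $\mathcal Y=[-1,1]$ and $L(y,y')=(y-y')^2$. We write $\|\cdot\|_\alpha$ and $\|\cdot\|_t$ for the norms of $L^2(p_\alpha)$ and $L^2(p_t)$. Let $f_\alpha$ be the regression function of the $\alpha$-mixture of the sources, and let

$$r(h)=\|h-f_\alpha\|_\alpha,\qquad R(h)^2=r(h)^2+\tfrac12D(h).$$

The difference $\epsilon_\alpha(h)-r(h)^2$ is a nonnegative constant, made of label noise and disagreement between the sources.

**The remainder.** The weights enter through

$$\sigma_\alpha(s)=\max\Big\{\Big(\sum_k\alpha_k^2a_k^2\Big)^{1/2}:\ a\in[0,1]^K,\ \sum_k\alpha_ka_k^2\le s^2\Big\},$$

which satisfies $\min(s,1)\|\alpha\|_2\le\sigma_\alpha(s)\le\min(\|\alpha\|_2,\,s\|\alpha\|_\infty^{1/2})$. Put

$$\beta_\ell(s)=\sigma_\alpha(s)\sqrt{\frac\ell m}+\min(s,1)\sqrt{\frac\ell n}+\ell\Big(\frac{\|\alpha\|_\infty}m+\frac1n\Big).$$

Let $d(h,h')^2=\epsilon_\alpha(h,h')+\epsilon_t(h,h')$. With independent random signs $\xi$, the local Rademacher complexity is

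$$\mathcal R(s)=\mathbb E\sup_{d(h,h')\le s}\sum_{k,i}\frac{\alpha_k}m\xi_{ki}(h-h')(x_i^{(k)})+\mathbb E\sup_{d(h,h')\le s}\frac1n\sum_i\xi_i(h-h')(x_i^{(t)}).$$

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(s)/s$ is nonincreasing. Moduli are subadditive, and $\beta_\ell$ is a modulus. For $\delta\in(0,1)$ we allow either of two choices.

- **Finite class.** If $|\mathcal H|\le N$, take $\omega=6\beta_\ell$ with $\ell=\ln(2N^2/\delta)$.
- **General class.** Given a modulus $\psi\ge\mathcal R$, take $\omega=64(\psi+\beta_\ell)$ with $\ell=\ln(3J/\delta)$ and $J=3+\lceil\frac12\log_2n\rceil$.

Let $\rho$ be the unique positive solution of $\omega(\rho)=\rho^2$. Then $\omega(s)\le\rho s$ for $s\ge\rho$.

**The empirical criterion.** Choose $\hat h\in\mathcal H$ with $\hat\epsilon_\alpha(\hat h)\le\inf_{\mathcal H}\hat\epsilon_\alpha+\rho^2$, and define

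$$\begin{aligned}
w(h,h')&=\omega\big(\hat d(h,h')+4\rho\big),\\
\hat D(h)&=\sup_{h'\in\mathcal H}\big[\hat\epsilon_t(h,h')-\hat\epsilon_\alpha(h,h')-2w(h,h')\big],\\
U(h)&=\hat\epsilon_\alpha(h)+\tfrac12\hat D(h)+8w(h,\hat h).
\end{aligned}$$

An *ensemble* is a finitely supported distribution $\lambda=\sum_i\lambda_i\delta_{h_i}$ on $\mathcal H$, with predictor $g_\lambda=\sum_i\lambda_ih_i$. Set

$$\Psi(\lambda)=\sum_i\lambda_i\big[\hat\epsilon_t(g_\lambda,h_i)-U(h_i)\big],\qquad \mathrm{Gap}(\lambda)=\sup_{h\in\mathcal H}\big[\hat\epsilon_t(g_\lambda,h)-U(h)\big]-\Psi(\lambda).$$

The gap is nonnegative and is computed from the samples. Section 3 shows how to make it arbitrarily small.

**Theorem 2.** For any $h_0\in\mathcal H$, with probability at least $1-\delta$, every ensemble $\lambda$ satisfies

$$\epsilon_t(g_\lambda,h_0)\le\|h_0-f_\alpha\|_\alpha^2+\tfrac12D(h_0)+\mathrm{Gap}(\lambda)+30\,\omega\big(R(h_0)\big)+120\rho^2. \tag{5}$$

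In particular, if $\mathrm{Gap}(\lambda)\le\rho^2$, then

$$\sqrt{\epsilon_t(g_\lambda)}\le\sqrt{\epsilon_t(h_0)}+\sqrt{\|h_0-f_\alpha\|_\alpha^2+\tfrac12D(h_0)}+15\rho. \tag{6}$$

For the finite-class choice, $\rho^2\le100\,(\|\alpha\|_\infty/m+1/n)\ln(2N^2/\delta)$.

*Proof.* We outline the argument here and give it in full in Appendix C. The distance from $g_\lambda$ to $h_0$ is a combination of pairwise distances within $\mathcal H$, so we never need uniform convergence over the convex hull. The target variance of the ensemble is at most its source variance plus half its average discrepancy. These terms cancel against the average of $U$ in the gap. The penalty $8w(h,\hat h)$ absorbs the estimation errors of the ensemble members, and only the error attached to $h_0$ remains. □

The first two terms of (5) have the optimal coefficients of Theorem 1. The criterion does not involve $h_0$, so $h_0$ may be chosen to make the bound smallest. The first term also lets source biases cancel. Suppose two equally weighted sources have marginal $p_t$ and labels $h_0\pm c$. Then $R(h_0)=0$, although $\epsilon_\alpha(h)\ge c^2$ for every $h$.

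The last two terms give the rate. One can always take for $\psi$ the constant global Rademacher complexity, which gives a remainder of the usual global order up to $\ln\ln n$. Localization improves on this when $R(h_0)$ is small. For a finite class, uniform weights, $f_t=h_0$ and $R(h_0)=0$, the target risk is

$$O\Big(\ln\frac N\delta\,\Big(\frac1{Km}+\frac1n\Big)\Big),$$

whereas the Rademacher term of (1) is in general of order $\sqrt{\ln N/m}$.

Our bounds are oracle inequalities: the discrepancy is evaluated at the comparator $h_0$, while (1) evaluates it at the returned hypothesis. We compare them in the form (3), and do not claim a smaller value on every instance.

### 2.3 Optimality of the bound

For a number $R\in[0,\frac12]$, define the minimax risk

$$\mathcal E(R)=\sup_{\mathcal X,\ |\mathcal H|\le N}\ \inf_{\hat g}\ \sup\ \mathbb E\,\epsilon_t(\hat g).$$

The infimum is over all learners, which may know $\mathcal H$, $\alpha$ and $R$. The inner supremum is over all sources and targets with $f_t\in\mathcal H$ and $R(f_t)\le R$.

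**Theorem 3.** There is a universal $N_0$ with the following property. Suppose that $N\ge\max\{N_0,(Km)^2,n^2\}$ and that $\Lambda=\ln N\le m/2$. Then, for every $\alpha$ and every $R\in[0,\frac12]$,

$$\mathcal E(R)-R^2\ \asymp\ \sigma_\alpha(R)\sqrt{\frac\Lambda m}+\frac{\|\alpha\|_\infty\Lambda}m+\min\Big\{R^2,\ R\sqrt{\frac\Lambda n}\Big\}, \tag{7}$$

with universal constants. The lower bound also holds with $HDisc$ in place of $D$.

*Proof.* See Appendix D. □

The ensemble of Theorem 2 attains (7) when $R^2\ge\Lambda/n$, and weighted least squares attains it otherwise. The first two terms give the statistical cost of a weight vector. When $R$ is of constant order, this cost is $\|\alpha\|_2\sqrt{\Lambda/m}$, in agreement with the regularizer of [15]. When $R$ is small, it is governed by $\|\alpha\|_\infty$. The third term shows that a risk $(1+o(1))R^2$ requires $n\gg\Lambda/R^2$ unlabelled target points.

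## 3 Adversarial algorithm for ensemble adaptation

### 3.1 Optimization objective

Theorem 2 asks for an approximate saddle point of

$$\min_g\ \sup_{h\in\mathcal H}\ \big[\hat\epsilon_t(g,h)-U(h)\big].$$

The adversary looks for a hypothesis with small source risk and small discrepancy that is far from $g$ on the target. The dual objective is

$$\Psi(\lambda)=\min_g\sum_i\lambda_i\big[\hat\epsilon_t(g,h_i)-U(h_i)\big], \tag{8}$$

which is concave even when $\mathcal H$ is not convex.

### 3.2 Averaging the adversaries

We maximize $\Psi$ by Frank–Wolfe steps, so each adversary becomes a member of the ensemble.

**Algorithm 1** (tolerance $\zeta>0$).

1. Start from $\lambda=\delta_h$, where $U(h)\le\inf U+1$.
2. Find $h\in\mathcal H$ whose score $S=\hat\epsilon_t(g_\lambda,h)-U(h)-\Psi(\lambda)$ is at least $\mathrm{Gap}(\lambda)/2$.
3. If $S\le\zeta/2$, return $\lambda$. Otherwise set $\lambda\leftarrow(1-S/8)\lambda+(S/8)\delta_h$ and go to step 2.

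**Proposition 2.** Algorithm 1 returns an ensemble with $\mathrm{Gap}(\lambda)\le\zeta$ after at most $128/\zeta+1$ updates.

*Proof.* Expanding the variance gives, for $\gamma\in[0,1]$,

$$\Psi\big((1-\gamma)\lambda+\gamma\delta_h\big)=\Psi(\lambda)+\gamma S-\gamma^2\hat\epsilon_t(g_\lambda,h)\ge\Psi(\lambda)+\gamma S-4\gamma^2.$$

By induction, $\Psi(\lambda)\ge-\inf U-1$ and $S\le5$. Each step is therefore feasible and gains at least $S^2/16$.

Let $e=\sup\Psi-\Psi(\lambda)$. By (8), $e\le\mathrm{Gap}(\lambda)\le2S$, so an update lowers $e$ by at least $\max(e,\zeta)^2/64$. While $e>\zeta$, each update raises $1/e$ by at least $1/64$, which allows at most $64/\zeta+1$ updates. At most $64/\zeta$ more can follow. At termination, $\mathrm{Gap}(\lambda)\le2S\le\zeta$. □

For a finite class, step 2 takes time polynomial in $|\mathcal H|$ and the sample sizes. For a general class it is a nested optimization problem, and Proposition 2 bounds only the number of times it must be solved.

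## 4 Related works

**Relation with other measures.** The discrepancy comes from [3, 12], and its hypothesis-dependent forms from [21, 15]. Labelled discrepancies apply to any loss but depend on target labels [1]. Localized discrepancies give fast rates for binary classification [22] and for $f$-divergence bounds [18].

The upper bound of Theorem 1 can also be localized. For a symmetric loss, its proof works with any function $u$ in place of $D$ such that $\epsilon_t(h,h')-\epsilon_\alpha(h,h')\le\frac12(u(h)+u(h'))$. One valid choice is $u=2D^\downarrow$, where $D^\downarrow(h)$ restricts the supremum to those $h'$ with $\epsilon_\alpha(h')\le\epsilon_\alpha(h)$. This is the localized disparity discrepancy of [22] at radius $\epsilon_\alpha(h)$. For the squared loss it gives $\epsilon_t(g,h_0)\le\epsilon_\alpha(h_0)+D^\downarrow(h_0)$ for all $h_0$.

**Domain adaptation for regression.** Discrepancy guarantees for kernel methods appear in [12, 5], and [5] already fits a predictor on the target against a set of plausible labelling functions. Other results assume covariate shift and measure it through density ratios [8] or covariance operators [19]. When $\mathcal H$ is closed and convex, least-squares projection gives the pair $(1,1)$ in (3). Convexifying a general class changes both its discrepancy and its local complexity, and Theorem 2 avoids both changes.

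**Lipschitz extension.** When $D=0$, inequality (3) for the squared loss is the one-point case of Kirszbraun's theorem [9]. Our minimax step follows the classical approach to such extension theorems; see [13, 20]. The moment inequalities in Proposition 1(3) and their proof by interpolation are known [20, 14], and $A$ and $B$ are analogues of the moduli studied in [14]. Our contribution is their identification with the exact constants of domain adaptation, together with the finite-sample upper and lower bounds.

**Aggregation.** Leaving the class is known to lower the approximation factor in density estimation [4]. The objective $\Psi$, which trades average risk against ensemble variance, and its greedy maximization are related to $Q$-aggregation [7]. There, risk and variance are measured on one distribution. Here the risk comes from the sources and the variance from the target. Our concentration step uses standard localization arguments [2].

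## 5 Conclusion

We determined the optimal coefficients of hypothesis-discrepancy oracle inequalities without assuming symmetry or the triangle inequality. For the squared loss, an ensemble attains them from finite samples, and we identified the minimax remainder over large finite classes for every weight vector. As in (1), the weights are fixed in advance, although a union bound covers a data-dependent choice from a finite list. The optimal remainder for other losses remains open.

## References

[1] Awasthi, P., Cortes, C., Mohri, M.: Best-effort adaptation. arXiv:2305.05816 (2023)

[2] Bartlett, P., Bousquet, O., Mendelson, S.: Local Rademacher complexities. Annals of Statistics **33** (2005)

[3] Ben-David, S., Blitzer, J., Crammer, K., Kulesza, A., Pereira, F., Vaughan, J.W.: A theory of learning from different domains. Machine Learning **79** (2010)

[4] Bousquet, O., Kane, D., Moran, S.: The optimal approximation factor in density estimation. COLT (2019)

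[5] Cortes, C., Mohri, M., Muñoz Medina, A.: Adaptation based on generalized discrepancy. JMLR **20** (2019)

[6] Crammer, K., Kearns, M., Wortman, J.: Learning from multiple sources. JMLR **9** (2008)

[7] Dai, D., Rigollet, P., Zhang, T.: Deviation optimal learning using greedy Q-aggregation. Annals of Statistics **40** (2012)

[8] Dinu, M.-C., et al.: Addressing parameter choice issues in unsupervised domain adaptation by aggregation. arXiv:2305.01281 (2023)

[9] Kirszbraun, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. Fundamenta Mathematicae **22** (1934)

[10] Klein, T., Rio, E.: Concentration around the mean for maxima of empirical processes. Annals of Probability **33** (2005)

[11] Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)

[12] Mansour, Y., Mohri, M., Rostamizadeh, A.: Domain adaptation: Learning bounds and algorithms. COLT (2009)

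[13] Minty, G.J.: On the extension of Lipschitz, Lipschitz-Hölder continuous, and monotone functions. Bulletin of the AMS **76** (1970)

[14] Naor, A., Oleszkiewicz, K.: Moments of the distance between independent random vectors. arXiv:1905.01274 (2019)

[15] Richard, G., de Mathelin, A., Hébrail, G., Mougeot, M., Vayatis, N.: Unsupervised multi-source domain adaptation for regression (2020)

[16] Schoenberg, I.J.: Metric spaces and positive definite functions. Transactions of the AMS **44** (1938)

[17] Wang, Z., Mao, Y.: Information-theoretic analysis of unsupervised domain adaptation. arXiv:2210.00706 (2022)

[18] Wang, Z., Mao, Y.: On $f$-divergence principled domain adaptation: An improved framework. arXiv:2402.01887 (2024)

[19] Weill, N., Wang, K.: Pseudo-labeling for unsupervised domain adaptation with kernel GLMs. arXiv:2603.19422 (2026)

[20] Wells, J.H., Williams, L.R.: Embeddings and Extensions in Analysis. Springer (1975)

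[21] Zhang, Y., Liu, T., Long, M., Jordan, M.I.: Bridging theory and algorithm for domain adaptation. ICML (2019)

[22] Zhang, Y., Long, M., Wang, J., Jordan, M.I.: On localized discrepancy for domain adaptation. arXiv:2008.06242 (2020)

## A Proof of Theorem 1

**Sufficiency.** Assume $A<\infty$. Fix a finitely supported distribution $\lambda$ on $\mathcal H$ and $\varepsilon>0$. Let $\mu_x$ be the law of $h(x)$ for $h\sim\lambda$. By the definition of $B$, there is a measurable $g$ with

$$\sum_i\lambda_iL(g(x),h_i(x))\le B\,G(\mu_x)+\varepsilon.$$

Indeed, take for $g(x)$ the first suitable point of a countable dense subset of $\mathcal Y$. By the definition of $A$, we have $G(\mu_x)\le A\sum_i\lambda_iL(h_i(x),y)$ for every $(x,y)$. Both facts also hold when $\mu_x$ is a point mass. Integrating the first over the target and the second over the sources,

$$\begin{aligned}
\sum_i\lambda_i\epsilon_t(g,h_i)-\varepsilon&\le B\sum_{i,j}\lambda_i\lambda_j\epsilon_t(h_i,h_j)\\
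&\le B\sum_{i,j}\lambda_i\lambda_j\epsilon_\alpha(h_i,h_j)+B\sum_i\lambda_iD(h_i)\\
&\le\sum_i\lambda_i\big[AB\,\epsilon_\alpha(h_i)+B\,D(h_i)\big].
\end{aligned}$$

Randomized predictors are Markov kernels from $\mathcal X$ to $\mathcal Y$. Up to $p_t$-null sets, they form a convex weak-* compact subset of the dual of $L^1(p_t;C(\mathcal Y))$. On this set each map $g\mapsto\epsilon_t(g,h)$ is affine and continuous. The minimax theorem thus allows us to exchange $\min_g$ and $\sup_\lambda$, which gives (3) with $(AB,B)$.

For (4), McDiarmid's inequality and symmetrization give $\sup_h(\epsilon_\alpha(h)-\hat\epsilon_\alpha(h))\le\Xi$ with probability $1-\delta$, since a point of source $k$ changes this supremum by at most $\alpha_kM/m$. Let $\hat g$ minimize the lower semicontinuous function

$$g\mapsto\sup_h\big[\epsilon_t(g,h)-AB\,\hat\epsilon_\alpha(h)-B\,D(h)\big].$$

On this event the predictor of (3) has value at most $AB\,\Xi$, and hence so does $\hat g$.

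**Necessity.** Fix $\mu,\nu$ as in Definition 2, a point $z\in\mathcal Y$, numbers $s,u\in[0,1]$ and an integer $N\ge2$. Let $\mathcal X=\mathcal Y^N$ and $h_i(x)=x_i$.

Every source has the constant label $z$. Its input has law $\mu^{\otimes N}$ with probability $s$, and equals $(z,\dots,z)$ otherwise. The target input has law $\nu^{\otimes N}$ with probability $u$, and equals $(z,\dots,z)$ otherwise. Then

$$\epsilon_\alpha(h_i)=s\,\mathbb E_\mu L(Y,z),\qquad HDisc(h_i)=|uG(\nu)-sG(\mu)|.$$

Every randomized $g$ satisfies

$$\max_i\epsilon_t(g,h_i)\ge u\,\mathbb E_{\nu^{\otimes N}}\min_{z'}\frac1N\sum_iL(z',x_i).$$

As $N\to\infty$, the right side tends to $u\min_{z'}\mathbb E_\nu L(z',Y)$, because the empirical frequencies converge and $L$ is bounded.

Choose $s,u>0$ with $sG(\mu)=uG(\nu)$. The discrepancy vanishes, and (3) forces

$$a\ge\frac{G(\mu)}{\mathbb E_\mu L(Y,z)}\cdot\frac{\min_{z'}\mathbb E_\nu L(z',Y)}{G(\nu)}.$$

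Taking suprema gives $a\ge AB$. The choice $s=0$, $u=1$ gives $b\ge B$. □

## B Proof of Proposition 1

Write $\mu_s=(1-s)\delta_y+s\delta_{y'}$ with $y\ne y'$. For symmetric $L$, taking $z=y$ and $s\to0$ shows that $A\ge2$.

**(1)** The stated inequality gives $A\le2C$. Conversely, $L(y,y')\le4G(\mu_{1/2})\le2A[L(y,z)+L(y',z)]$.

**(2)** The triangle inequality gives $A\le2$. It also gives $\mathbb E_{\mu_{1/2}}L(z,Y)\ge L(y,y')/2=G(\mu_{1/2})$, so $B=1$.

**(3)** On a finite probability space, let $Tu(v,v')=u(v)-u(v')$. The norms of $T$ on $L^1$, $L^2$ and $L^\infty$ are at most $2$, $\sqrt2$ and $2$. By Riesz–Thorin interpolation and duality, $T$ and $T^*$ have $L^p$ norm at most $2^{\max(1/p,\,1-1/p)}$. Applying $T$ to $Y-z$, and using $Y-\mathbb EY=\frac12T^*TY$, we get

$$A\le\max\{2,2^{p-1}\},\qquad B\le\max\{\tfrac12,2^{1-p}\}.$$

For the reverse inequalities, rescale so that $y=0$ and $y'=1$, and consider

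$$\frac{G(\mu_s)}{\min_z\mathbb E|Y-z|^p}=\frac{2s(1-s)}{\min_{z\in[0,1]}[(1-s)z^p+s(1-z)^p]}.$$

This ratio equals $2^{p-1}$ at $s=\frac12$. It tends to $2$ as $s\to0$, because the minimizer tends to $0$ and the denominator is $s(1-o(1))$. Both bounds are therefore equalities.

**(4)** For symmetric $L$, the numbers $A$ and $1/B$ are the supremum and infimum of the same ratio, so $AB\ge1$.

If $AB=1$, then $G(\mu)=A\min_z\mathbb E_\mu L(z,Y)$ for all $\mu$, so $G$ is concave. Hence $\sum_{i,j}c_ic_jL(y_i,y_j)\le0$ whenever $\sum_ic_i=0$. By Schoenberg's theorem [16], a symmetric kernel with this property and zero diagonal has the form $\|\varphi(y)-\varphi(y')\|^2$ in a Hilbert space. The map $\varphi$ is continuous, so its image is compact. For any loss of this form,

$$G(\mu)=2\operatorname{Var}\varphi(Y),\qquad\min_z\mathbb EL(z,Y)=\operatorname{Var}\varphi(Y)+\operatorname{dist}\big(\mathbb E\varphi(Y),\varphi(\mathcal Y)\big)^2.$$

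The ratio equals $A\ge2$, so the distance is always zero and $\varphi(\mathcal Y)$ is convex. Conversely, if $\varphi(\mathcal Y)$ is convex, the ratio is always $2$ and $AB=1$. □

## C Proof of Theorem 2

**Lemma 1.** Fix $h_0\in\mathcal H$. With probability at least $1-\delta$, for all $h,h'\in\mathcal H$,

$$|\hat\epsilon_t(h,h')-\epsilon_t(h,h')|,\ \ |\hat\epsilon_\alpha(h,h')-\epsilon_\alpha(h,h')|\ \le\ \omega(d(h,h')+\rho), \tag{9}$$

$$\big|\hat\epsilon_\alpha(h)-\hat\epsilon_\alpha(h_0)-r(h)^2+r(h_0)^2\big|\le\omega(d(h,h_0)+\rho). \tag{10}$$

*Proof.* Each deviation is a centered weighted sum of independent values of a function $\phi$. This function is $(h-h')^2$ in (9), and $(h-y)^2-(h'-y)^2$ with $h'=h_0$ in (10). In both cases $|\phi|\le4\min(1,|h-h'|)$.

For a source sum, the centered summands are bounded by $b=8\|\alpha\|_\infty/m$. Taking $a_k=\min(1,\|h-h'\|_{L^2(p_k)})$ in the definition of $\sigma_\alpha$ bounds the variance by

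$$v=16\,\sigma_\alpha(\|h-h'\|_\alpha)^2/m.$$

For the target sum, $b=8/n$ and $v=16\min(1,\|h-h'\|_t)^2/n$.

*Finite class.* By Bernstein's inequality, each deviation is at most $\sqrt{2v\ell}+2b\ell/3$ with probability $1-2e^{-\ell}$. For a source sum, this is at most

$$6\,\sigma_\alpha(\|h-h'\|_\alpha)\sqrt{\ell/m}+6\|\alpha\|_\infty\ell/m. \tag{11}$$

For every sum it is at most $6\beta_\ell(d(h,h'))$. There are at most $N^2$ nonzero sums, and a union bound concludes.

*General class.* Let $Z$ be the supremum of one of the three absolute deviations over $d\le s$. At each observation, $\phi$ is a 4-Lipschitz function of $(h-h')(x)$ that vanishes at zero. For (10), this uses the fact that $h'=h_0$ is fixed. Symmetrization costs a factor 2. The contraction inequality for absolute suprema [11, Theorem 4.12] costs twice the Lipschitz constant. Hence $\mathbb EZ\le16\psi(s)$.

The Klein–Rio inequality [10] applies to suprema of sums of independent centered variables bounded by $b$, when each sum has variance at most $v$. It states that

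$$\mathbb P(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{x^2}{2(v+2b\,\mathbb EZ)+3bx}\Big).$$

So with probability $1-e^{-\ell}$,

$$Z\le2\mathbb EZ+\sqrt{2v\ell}+4b\ell\le32(\psi+\beta_\ell)(s)=\omega(s)/2.$$

Apply this to the three deviations at the radii $s_j=4\cdot2^{-j}$, $0\le j<J$. We have $d\le4$ and $s_{J-1}\le n^{-1/2}\le\rho$. For any pair, the smallest $s_j\ge d$ is therefore at most $2(d+\rho)$. Finally, $\omega(2(d+\rho))/2\le\omega(d+\rho)$. □

We now work on the event of Lemma 1. The rest of the proof is deterministic.

**Step 1: empirical distances.** By (9), $|\hat d^2-d^2|\le2\rho(d+\rho)$. Hence $d\le\hat d+3\rho$ and $\hat d\le d+2\rho$, so

$$\omega(d+\rho)\le w\le\omega(d+6\rho).$$

Thus $w$ bounds all deviations in Lemma 1. It follows that

$$\hat D(h)\le D(h),\qquad\epsilon_t(h,h')\le\epsilon_\alpha(h,h')+\hat D(h)+4w(h,h'). \tag{12}$$

Put $W(h)=w(h,\hat h)$. The triangle inequality for $\hat d$ and the subadditivity of $\omega$ give $w(h,h')\le W(h)+W(h')$.

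**Step 2: the variance of an ensemble.** Fix $\lambda$, write $g=g_\lambda$, and set $\bar W=\sum_i\lambda_iW(h_i)$ and

$$V=\sum_i\lambda_i\epsilon_t(g,h_i)=\tfrac12\sum_{i,j}\lambda_i\lambda_j\epsilon_t(h_i,h_j).$$

A variance is at most the mean squared distance to any point, so $\frac12\sum_{i,j}\lambda_i\lambda_j\epsilon_\alpha(h_i,h_j)\le\sum_i\lambda_ir(h_i)^2$. With (12), this gives

$$V\le\sum_i\lambda_i\big[r(h_i)^2+\tfrac12\hat D(h_i)\big]+4\bar W. \tag{13}$$

**Step 3: cancellation.** The identity

$$\epsilon_t(g,h_0)-V=\sum_i\lambda_i\epsilon_t(h_i,h_0)-\sum_{i,j}\lambda_i\lambda_j\epsilon_t(h_i,h_j)$$

also holds for the empirical quantities. Comparing the two versions and using the definition of the gap,

$$\begin{aligned}
\epsilon_t(g,h_0)-V&\le\hat\epsilon_t(g,h_0)-\hat V+W(h_0)+3\bar W\\
&\le\mathrm{Gap}(\lambda)+U(h_0)-\sum_i\lambda_iU(h_i)+W(h_0)+3\bar W.
\end{aligned} \tag{14}$$

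By (10), $\hat\epsilon_\alpha(h_0)-\hat\epsilon_\alpha(h_i)\le r(h_0)^2-r(h_i)^2+W(h_0)+W(h_i)$. Therefore

$$U(h_0)-\sum_i\lambda_iU(h_i)\le R(h_0)^2-\sum_i\lambda_i\big[r(h_i)^2+\tfrac12\hat D(h_i)\big]+9W(h_0)-7\bar W. \tag{15}$$

When we add (13), (14) and (15), the averages over $\lambda$ cancel and

$$\epsilon_t(g,h_0)\le R(h_0)^2+\mathrm{Gap}(\lambda)+10W(h_0).$$

**Step 4: the penalty at the comparator.** Write $d_0=d(h_0,\hat h)$ and $R=R(h_0)$. By (10) and the choice of $\hat h$, we have $r(\hat h)^2\le r(h_0)^2+\rho d_0+2\rho^2$. Hence

$$d_0^2\le2\epsilon_\alpha(h_0,\hat h)+D(h_0)\le4r(h_0)^2+4r(\hat h)^2+D(h_0)\le8R^2+4\rho d_0+8\rho^2.$$

This gives $d_0\le3R+6\rho$, and so $W(h_0)\le\omega(3R+12\rho)\le3\omega(R)+12\rho^2$. Inequality (5) follows.

If $\mathrm{Gap}(\lambda)\le\rho^2$, then $\omega(R)\le\rho(R+\rho)$ bounds the right side of (5) by $(R+15\rho)^2$. Together with (2), this proves (6).

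For a finite class, let $\kappa^2=\ell(\|\alpha\|_\infty/m+1/n)$. Then $\rho^2=\omega(\rho)\le6\sqrt2\,\kappa\rho+6\kappa^2$, so $\rho\le10\kappa$. □

## D Proof of Theorem 3

**Upper bound.** Take $\delta=1/N$, so that $\ell\le4\Lambda$. The failure event adds at most $4/N\le4\|\alpha\|_\infty/m$ to the expected risk.

If $R^2\ge\Lambda/n$, apply (5) with $h_0=f_t$ and $\mathrm{Gap}(\lambda)\le\rho^2$. This gives the claim, because $\Lambda/n\le R\sqrt{\Lambda/n}\le R^2$.

If $R^2<\Lambda/n$, return an exact minimizer $\hat h$ of $\hat\epsilon_\alpha$. Put $u=\|\hat h-f_t\|_\alpha$ and $\kappa^2=\|\alpha\|_\infty\ell/m$. By (11),

$$u^2\le2r(f_t)^2+2r(\hat h)^2\le4r(f_t)^2+12\kappa u+12\kappa^2.$$

Hence $u^2\le8r(f_t)^2+168\kappa^2$, and $\epsilon_t(\hat h)\le u^2+D(f_t)\le8R^2+168\kappa^2$. This gives the claim, because the minimum in (7) is now $R^2$.

For the lower bound we use two families of instances, each indexed by $j\in\{1,\dots,N\}$ with $f_t=h_j$. In both families $HDisc(h_j)=D(h_j)$. Any internal randomness of the learner is treated as part of the data.

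**The source terms.** Halve a maximizer in the definition of $\sigma_\alpha(R)$, and then increase its coordinates. Since $R\le\frac12$, we obtain $a\in[0,\frac12]^K$ with

$$\sum_k\alpha_ka_k^2=R^2,\qquad\Big(\sum_k\alpha_k^2a_k^2\Big)^{1/2}\ge\tfrac12\sigma_\alpha(R).$$

Among the vectors $\theta\ge0$ with $\|\theta\|_2^2=\Lambda/(2m)\le\frac14$, choose one that maximizes $e=\sum_k\alpha_k(2a_k\theta_k+\theta_k^2)$. Testing the direction $(\alpha_ka_k)_k$ and the coordinate of largest weight gives

$$e\ge\max\Big\{\sigma_\alpha(R)\sqrt{\frac\Lambda{2m}},\ \frac{\|\alpha\|_\infty\Lambda}{2m}\Big\}. \tag{16}$$

Let $\mathcal X=\{1,\dots,K\}\times\{-1,1\}^N$, let $p_k$ be uniform on the $k$th cube, and let $p_t=p_\alpha$. Define $h_j(k,x)=(a_k+\theta_k)x_j$. In instance $j$, source $k$ has labels $\pm1$ with conditional mean $\theta_kx_j$. Then $D=0$ and $r(h_j)=R$. The $h_j$ are orthogonal in $L^2(p_t)$, with squared norm $Q^2=R^2+e$.

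Let $\mathbb E_0$ refer to the same inputs with independent uniform labels. The likelihood ratio $\mathcal L_j$ of instance $j$ satisfies

$$\mathbb E_0\mathcal L_j^2=\prod_k(1+\theta_k^2)^m\le\sqrt N.$$

Projecting $\hat g$ on the ball of radius $Q$ in $L^2(p_t)$ does not increase its distance to any $h_j$. We may thus assume $\|\hat g\|_t\le Q$. By orthogonality and Cauchy–Schwarz,

$$\frac1N\sum_j\mathbb E_j\langle\hat g,h_j\rangle_t=\frac1N\mathbb E_0\Big\langle\hat g,\sum_j\mathcal L_jh_j\Big\rangle_t\le\frac{Q^2}N\Big(\sum_j\mathbb E_0\mathcal L_j^2\Big)^{1/2}\le Q^2N^{-1/4}.$$

The average risk is therefore at least $(R^2+e)(1-2N^{-1/4})$. Since $\sigma_\alpha(R)\ge R/\sqrt K$ and $N\ge(Km)^2$, inequality (16) gives $e\ge R^2N^{-1/4}\sqrt{\Lambda/2}$. For $N_0$ large enough, the average risk is at least $R^2+e/2$.

**The target term.** Assume $R>0$, and set

$$\tau=\min\Big\{1,\ \frac1{2R}\sqrt{\frac\Lambda n}\Big\},\qquad q=\frac{2R^2}{1+\tau/2}\le\frac12.$$

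Let $\mathcal X=\{o\}\cup\{-1,0,1\}^N$, with $h_j(o)=0$ and $h_j(x)=x_j$. Every source is the point mass at $o$ with label $0$.

Under a reference law $P_0$, the target input equals $o$ with probability $1-q$. Otherwise its coordinates are independent and symmetric, and each is nonzero with probability $\frac12$. The target law $P_j$ of instance $j$ is the same, except that coordinate $j$ is nonzero with probability $(1+\tau)/2$. Then $r(h_j)=0$ and $D(h_j)=q(1+\tau/2)=2R^2$, so $R(h_j)=R$.

The density $dP_j/dP_0$ equals $1$ at $o$ and $1+\tau(2|x_j|-1)$ elsewhere. Its second moment is $1+q\tau^2$, and $nq\tau^2\le\Lambda/2$.

Let $X$ be a fresh test point, let $\mathcal L_j$ be the likelihood ratio of the $n$ sample points together with $X$, and put $Z_j=h_j(X)\mathcal L_j$. The likelihood ratios do not depend on the signs of the coordinates. The $Z_j$ are therefore orthogonal under $P_0^{\otimes(n+1)}$, and

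$$\mathbb E_0Z_j^2=(1+q\tau^2)^n\,q\,(1+\tau)^2/2\le2q\sqrt N.$$

We may assume $|\hat g|\le1$ and $\hat g(o)=0$, so that $\mathbb E_0\hat g(X)^2\le q$. By Cauchy–Schwarz, the average risk is at least

$$\frac{q(1+\tau)}2-\frac2N\,\mathbb E_0\Big[\hat g(X)\sum_jZ_j\Big]\ge R^2+\frac{q\tau}4-2\sqrt2\,qN^{-1/4}.$$

Since $2R\le1$ and $N\ge n^2$, we have $\tau\ge\min\{1,\sqrt\Lambda\,N^{-1/4}\}\ge16\sqrt2\,N^{-1/4}$ for $N_0$ large enough. Using $q\ge4R^2/3$, the average risk is at least

$$R^2+\frac{q\tau}8\ge R^2+\frac1{12}\min\Big\{R^2,\ R\sqrt{\frac\Lambda n}\Big\}.$$

Thus $\mathcal E(R)-R^2$ is at least a universal multiple of each of the three terms in (7), and hence of their sum. □
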